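# Crowdsourcing Regression: The Exact Price of Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe the predictions of $m$ regression experts on unlabeled data. The error of each expert may depend on $d$ other experts, and we do not know which. We determine how much accuracy is lost in comparison with a learner that has labels. For every integer $r\ge2$, we construct an unsupervised ensemble whose risk is at most $r/(r-1)$ times that of the best supervised rule after an adversary deletes $rd+1$ experts. The guarantee covers both linear and arbitrary nonlinear rules, and needs no parametric model and no bound on a condition number. It is optimal for every $d\ge1$ and every number of deletions: in particular, with $2d$ deletions no finite factor is possible. For large $d$, the same factor is optimal for Gaussian experts with a sparse error covariance, even though this covariance is identifiable. Finally, for Gaussian experts we show that with $\ell$ labels the excess risk over the full linear oracle scales as $d/\ell$, up to a logarithm, instead of $m/\ell$.

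## 1 INTRODUCTION

Unsupervised ensemble learning aims to combine experts almost as well as one could with ground truth. Its main obstacle is dependence. Predictors that share data or architecture make related errors, and their agreement is easily mistaken for accuracy. Kohli (2026) documents this for panels of language models.

For regression, Tenzer et al. (2022) proposed to assume that the covariance matrix of the experts' errors is sparse, with unknown support. They gave a uniqueness theorem for fewer than $(m-1)/2$ correlated pairs, and a spectral method designed for the nearly singular covariances seen in practice. They did not bound its risk, and they asked how the benefits of labeled and unlabeled data compare. This leaves the basic question open: *when the dependence is sparse but unknown, how close to supervised accuracy can one get?*

In this work we show that the answer can be measured in experts. Let $R_k$ be the risk of the best supervised rule after the $k$ most valuable experts are removed. The rule is refitted after the removal. If each expert's error depends on at most $d$ others, then for every integer $r\ge2$, unlabeled data suffice to attain risk

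$$\frac{r}{r-1}\,R_{rd+1}. \tag{1}$$

Thus, up to a factor $1+\epsilon$, an unlimited supply of labels is worth about $d/\epsilon$ experts, regardless of the ensemble size. Our contributions are as follows.

(i) We attain (1) for any convex class of rules, including all measurable functions (Theorem 1). At an explicit extra cost, any minority of the experts may violate the dependence assumption.

(ii) We prove that (1) is exactly optimal, in both the factor and the number of deleted experts (Theorem 2).

(iii) The same price appears in the linear model of Tenzer et al., even with Gaussian data (Theorem 3). There the error covariance is identifiable. Nevertheless, no sample size guarantees a constant-factor approximation to the full oracle.

(iv) Labels close the remaining gap in this Gaussian model at a rate governed by $d$ instead of $m$. The rate is optimal up to a logarithm (Theorem 4).

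Our method does not try to recover the dependence structure. It treats one expert as a noisy label, fits one rule for every guess of that expert's neighbors, and requires all these rules to stay close to a common consensus. The key step is to prove that such a consensus always exists.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents the method, and Section 5 the lower bounds and the value of labels. Proofs appear in Appendix A.

## 2 PROBLEM SETUP

Let $g$ be the unobserved target, typically $g=\mathbb E[Y|X]$. Write the experts as $f_i=g+h_i$, for $i\in[m]$. All variables are square integrable, and $\|\cdot\|$ is the $L^2$ norm. The *risk* of a rule $\phi$ is $\|\phi-g\|^2$, which is its mean squared error minus that of $g$. We observe the predictions on $n$ i.i.d. instances, and write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

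For $B\subsetneq[m]$, let $f_{-B}$ denote the predictions of the experts outside $B$. Let $\mathcal F_B$ be a nonempty closed convex class of rules that use only $f_{-B}$. We assume $\mathcal F_{B'}\subseteq\mathcal F_B$ whenever $B\subseteq B'$. For $k<m$, our benchmark is

$$R_k=\max_{|B|\le k}\ \min_{\psi\in\mathcal F_B}\|\psi-g\|^2 . \tag{2}$$

In particular, $R_0$ is the risk of the fully supervised oracle.

We say that expert $i$ has *degree at most $d$* if there is an unknown set $N\ni i$ of size $d+1$ that satisfies the condition of the model under study.

**Linear model.** The condition is $S_{il}=0$ for all $l\notin N$, where $S_{il}=\mathbb E[h_ih_l]$. The class $\mathcal F_B$ consists of the rules $\sum_{l\notin B}w_lf_l$ with $\sum_l w_l=1$. The errors may be correlated with $g$, and $S$ may be singular.

**Nonparametric model.** The condition is $\mathbb E[h_i\,|\,f_{-N}]=0$. The class $\mathcal F_B$ consists of all square integrable functions of $f_{-B}$, so $R_k$ is a Bayes risk. The condition holds, for example, if given $g$ the expert $f_i$ is unbiased and independent of $f_{-N}$.

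The constraint $\sum_l w_l=1$ in the linear model is unavoidable. Let the $f_i$ be i.i.d. standard normal, with average $\bar f$. Both $g=0$ and $g=2\bar f$ give $S=I$, and every rule has risk at least $1/m$ for one of them. With unconstrained weights, both would have $R_k\le 4k/(m(m-k))$. No factor independent of $m$ could then hold, even for $d=0$.

## 3 PREVIOUS WORK

### 3.1 Unsupervised Ensemble Learning

The classical model of Dawid and Skene (1979) assumes conditionally independent classifiers. Later works allow dependence within a specified family, such as latent groups (Jaffe et al., 2016) or graphical models (Varma et al., 2019; Balasubramanian et al., 2026). In regression, Donmez et al. (2010) assume a parametric model. The linear model above is that of Dror et al. (2017) and Tenzer et al. (2022), with sparsity measured per expert. These approaches estimate a model and derive a rule from it. Our guarantee does not require the model to be estimable, or even identifiable.

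### 3.2 Regression on Held-out Measurements

Using one noisy measurement as a label for the others is a known idea. Batson and Royer (2019) use it for denoising, given a known partition into groups with independent noise. Tachella et al. (2025) allow unknown Gaussian correlations within a specified family. For conditionally i.i.d. replicates, Ignatiadis et al. (2023) attain the Bayes risk of $m-1$ replicates. This is the closest earlier result, and corresponds to $d=0$. When the set $N$ is known, the same idea gives risk at most $R_{d+1}$. To our knowledge, the price of not knowing $N$ has not been determined before.

We borrow several tools. Agreement penalties are used in multi-view learning (Sindhwani et al., 2005). Our existence lemma is in the spirit of the dimension-free Helly theorem of Adiprasito et al. (2020), and rests on the projection inequality of Hoeffding (1948). The geometric median bound is due to Minsker (2015). The lower bounds use secret sharing (Ito et al., 1987), the ideas of local decoding (Katz and Trevisan, 2000) and masking (Ishai et al., 2003), and a theorem of Lovitz and Petrov (2023).

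## 4 BLIND-SPOT CONSENSUS

### 4.1 The Algorithm

Fix $r\ge2$ with $k=rd+1<m$. In this subsection $\|\cdot\|$ may be any Hilbert norm, with $R_k$ defined by (2) in that norm. This covers the population and the sample at once.

Choose a reference expert $i$. Let $\mathcal N_i$ be the family of sets of size $d+1$ that contain $i$. For $B\ni i$, let $p_B$ be the projection of $f_i$ on $\mathcal F_B$, that is, the regression of $f_i$ with blind spot $B$. If $B$ contains the true neighborhood of $i$, this regression is as good as a supervised one. Otherwise it may reproduce the error $h_i$.

We give each guess $N\in\mathcal N_i$ the budget

$$b_i(N)=\max\{\|p_B-f_i\|^2:\ B\supseteq N,\ |B|\le k\}. \tag{3}$$

We then seek a consensus $\phi\in\mathcal F_\emptyset$ and rules $\psi_N\in\mathcal F_N$ such that

$$\|\psi_N-f_i\|^2+(r-1)\|\psi_N-\phi\|^2\le b_i(N)\qquad\text{for all }N\in\mathcal N_i. \tag{4}$$

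These constraints are convex and involve no labels. Most of them correspond to wrong guesses. The next lemma shows that they can nevertheless all be met.

**Lemma 1.** *For arbitrary predictions, the system (4) has a solution.*

**Algorithm 1** Blind-spot consensus

1. Input: the predictions, the classes $\mathcal F_B$, and integers $d$ and $r$.
2. For each $i$, compute the budgets (3) and a solution $\phi_i$ of (4).
3. Output a geometric median $\hat g\in\arg\min_\phi\sum_i\|\phi-\phi_i\|$.

To allow for sampling error, call expert $i$ *$\varepsilon$-valid* if, for some $N\in\mathcal N_i$,

$$\langle h_i,\psi-\psi'\rangle\le\varepsilon\big(\|\psi-\psi'\|+\varepsilon\big)\qquad\text{for all }\psi,\psi'\in\mathcal F_N. \tag{5}$$

In both models, an expert of degree at most $d$ is $0$-valid in the population.

**Theorem 1.** *If expert $i$ is $\varepsilon$-valid, then*

$$\|\phi_i-g\|\le\sqrt{\tfrac r{r-1}}\,\big(\sqrt{R_k}+3\varepsilon\big).$$

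*If all but at most $\alpha m$ experts are $\varepsilon$-valid, where $\alpha<1/2$, then*

$$\|\hat g-g\|\le\Gamma\big(\sqrt{R_k}+3\varepsilon\big),\qquad \Gamma^2=\frac r{r-1}\cdot\frac{(1-\alpha)^2}{1-2\alpha}.$$

Taking $\varepsilon=\alpha=0$ gives (1). We note four consequences.

**The Sparse Model of Tenzer et al.** With fewer than $(m-1)/2$ correlated pairs, at most a third of the experts have degree above two. The population risk is then at most $\frac83R_5$, however ill conditioned $S$ is. The theorem also allows $d$ proportional to $m$, and hence order $m^2$ correlated pairs.

**Bayes Optimality.** Suppose that along a sequence of ensembles $\alpha\to0$, and $R_k/R_0\to1$ for some $k$ with $k/d\to\infty$. Then we attain $(1+o(1))R_0$. For example, let the experts be conditionally unbiased and form $T$ hidden groups of fixed size, which are i.i.d. given $g$. The condition holds whenever the Bayes risk is asymptotic to a constant times a power of $T$, whatever the dependence inside a group.

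**Classification.** Let $Y\in\{\pm1\}$, and suppose one known classifier satisfies $\mathbb E[f_1|Y,f_{-N}]=\beta Y$, for unknown $\beta>0$ and $N\in\mathcal N_1$. The other classifiers may be arbitrary. Apply the theorem in the population, with $g=\beta Y$ and $r=2$. The error probability of $\operatorname{sign}(\phi_1)$ is at most $\|\phi_1-g\|^2/\beta^2$, and a conditional variance of $Y$ is at most four times the conditional Bayes error. Hence the error is at most eight times the Bayes error after the worst deletion of $2d+1$ classifiers.

**Computation.** The budgets require $m^{O(k)}$ regressions. One may instead use the smallest common budget for which (4) is feasible. This is a single convex program with $\binom{m-1}d$ constraints, for any $r$. By Lemma 1 its value is at most $\|p_B-f_i\|^2\le\|p_{B\cup N}-f_i\|^2$, for some $B\ni i$ with $|B|\le k$. If $k+d<m$, the same proof gives Theorem 1 with $R_{k+d}$ in place of $R_k$.

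### 4.2 Finite Samples

We now run the algorithm with the empirical norm, while $R_k$ denotes the population benchmark. Assume that all but at most $\alpha m$ experts have degree at most $d$.

**Corollary 1.** *In the linear model, suppose $h$ is centered, $S_{ii}\le\sigma^2$, and the sub-Gaussian norm of each $v^Th$ is at most $\kappa\|v^Th\|$. There is a constant $C=C(\kappa)$ such that, if $s\ge1$ and $n\ge C(m+s)$, then with probability at least $1-2e^{-s}$,*

$$\|\hat g-g\|\le\Gamma\Big(\sqrt{R_k}+C\sigma\sqrt{(m+s)/n}\Big).$$

The last term is the usual error of supervised least squares when the labels are as noisy as one expert. It does not involve the eigenvalues of $S$.

**Corollary 2.** *In the nonparametric model, suppose the experts of degree at most $d$ satisfy $\mathbb E[h_i^2|f_{-N}]\le\sigma^2$. When Algorithm 1 is run with histogram rules on a slowly refining grid,*

$$\limsup_{n\to\infty}\mathbb E\|\hat g-g\|_n^2\le\Gamma^2R_k,$$

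*where $R_k$ is the benchmark over all measurable rules.*

## 5 OPTIMALITY AND THE VALUE OF LABELS

Let $\pi(r)=r/(r-1)$ for $r\ge2$, and $\pi(r)=\infty$ for $r\le1$.

### 5.1 The Exact Price

Let $c(d,k)$ be the infimum of the constants $c$ with the following property. For every $m>k$, some learner that is given the joint law of the predictions has risk at most $cR_k$ throughout the nonparametric model with all degrees at most $d$.

**Theorem 2.** *For all $d,k\ge1$,*

$$c(d,k)=\pi\Big(\Big\lfloor\frac{k-1}d\Big\rfloor\Big).$$

With known neighborhoods, $d+1$ deletions give the factor one. With unknown neighborhoods, the factor is infinite up to $2d$ deletions, equals two at $2d+1$, and then decreases as $1+(1+o(1))d/k$.

### 5.2 Gaussian Experts

One might hope to avoid this price in the linear model, where $S$ is identifiable once $m$ is large compared with $d$. Indeed, two candidates for $S$ differ by a matrix with entries $u_i+u_l$. Any two rows of this matrix share an off-diagonal zero, which forces $u=0$. However, identification need not be stable when $S$ is nearly singular.

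**Theorem 3.** *Let $d\ge11$, $k\ge1$ and $0<c<\pi(\lfloor k/(d-10)\rfloor)$. There are arbitrarily large $m$, each with a number $\Delta>0$, for which the following holds. For every sample size $n$ and every learner, linear or not, there is a centered Gaussian law of $(g,h)$ in the linear model, with $S\succ0$, $S_{ii}\le4$ and all degrees at most $d$, such that with probability at least $1/2$,*

$$\|\hat g-g\|^2\ge cR_k+\Delta .$$

For $k=rd+1$ and $d>10r+11$ we have $\lfloor k/(d-10)\rfloor=r$. The factor $r/(r-1)$ in Corollary 1 is then exactly optimal. Taking $k=1$ shows that no constant factor of $R_0$ can be guaranteed.

### 5.3 Adding Labels

Suppose we also receive $\ell$ independent labeled instances, with $Y=g+\xi$. Here $\xi\sim N(0,\sigma_Y^2)$ is independent of $(g,h)$, and $\sigma_Y\ge0$. Below, $C$ and $c$ are positive absolute constants.

**Theorem 4.** *Consider the linear model with $h\sim N(0,S)$, $S_{ii}\le\sigma^2$, and all degrees at most $d$, where $1\le d\le m-2$.*

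*(a) Let $s\ge1$ and $q=d\log(em/d)+s$. If $n\ge C(m+s)$ and $\ell\ge Cq$, there is a learner such that, with probability at least $1-Ce^{-s}$,*

$$\|\hat g-g\|^2\le R_0+C(R_0+\sigma_Y^2)\frac q\ell+C\sigma^2\frac{m+s}n .$$

*(b) Let $d$ be even, let $m\ge2d$ be a multiple of $d$, and let $\sigma^2=4$. For every $n,\ell\ge0$ and every learner, there is an instance with $1/m\le R_0\le4/m$ on which, with probability at least $1/4$,*

$$\|\hat g-g\|^2\ge R_0+c\min\Big\{R_0,\ (R_0+\sigma_Y^2)\frac d\ell\Big\}.$$

Supervised least squares has excess risk of order $(R_0+\sigma_Y^2)m/\ell$. Unlabeled data thus reduce the effective dimension from $m$ to about $d$, and no further. With exact labels and enough unlabeled data, $O(\epsilon^{-1}d\log m)$ labels give risk $(1+\epsilon)R_0$.

## 6 SUMMARY AND DISCUSSION

We determined the worst-case price of missing labels under sparse, unknown dependence. It is a factor $r/(r-1)$ together with the loss of $rd+1$ experts. In the Gaussian model, about $d$ parameters remain out of reach of unlabeled data, and labels are needed only for these.

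Three questions remain. First, our algorithm takes time exponential in $d$, and we do not know whether this is necessary for linear rules. Second, the factor is optimal among bounds that hold for all $m$, but the examples in Theorems 2 and 3 use very large ensembles. Smaller factors may be possible for a given $m$. Third, a logarithmic gap remains in Theorem 4.

## A Proofs

### A.1 The Upper Bounds

*Proof of Lemma 1.* Restrict $\phi$ to the convex hull of the $p_B$ with $i\in B$ and $|B|\le k$. Restrict $\psi_N$ to the convex hull of those with $B\supseteq N$. These compact sets lie in $\mathcal F_\emptyset$ and $\mathcal F_N$, respectively. By the minimax theorem, it suffices to satisfy the $\mu$-average of the constraints (4), separately for each distribution $\mu$ on $\mathcal N_i$.

Draw $N_1,\dots,N_r$ independently from $\mu$. Their union has at most $rd+1=k$ elements. Define

$$U=p_{N_1\cup\dots\cup N_r},\qquad \phi=\mathbb EU,\qquad\psi_N=\mathbb E\,p_{N\cup N_2\cup\dots\cup N_r},$$

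where expectations are over these draws. Let $v=\mathbb E\|\psi_{N_1}-\phi\|^2$.

By symmetry, $\psi_{N_a}-\phi$ is the projection of $U-\phi$ on the centered functions of $N_a$. These $r$ subspaces are orthogonal, so $\mathbb E\|U-\phi\|^2\ge rv$. Hence

$$\mathbb E\|U-\psi_{N_1}\|^2=\mathbb E\|U-\phi\|^2-v\ge(r-1)v .$$

By (3), we always have $\|U-f_i\|^2\le b_i(N_1)$. Therefore

$$\begin{aligned}\mathbb E\,b_i(N_1)&\ge\mathbb E\|\psi_{N_1}-f_i\|^2+\mathbb E\|U-\psi_{N_1}\|^2\\&\ge\mathbb E\|\psi_{N_1}-f_i\|^2+(r-1)v,\end{aligned}$$

which is the averaged constraint. □

*Proof of Theorem 1.* Let $N$ satisfy (5), and let $B\supseteq N$ attain the maximum in (3). Let $\psi^*$ be the projection of $g$ on $\mathcal F_B\subseteq\mathcal F_N$. Then $\|\psi^*-g\|^2\le R_k$ and $b_i(N)\le\|\psi^*-f_i\|^2$. Put

$$a^2=\|\psi_N-g\|^2+(r-1)\|\psi_N-\phi_i\|^2 .$$

Substituting $f_i=g+h_i$ in (4) and using (5) gives

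$$a^2\le\|\psi^*-g\|^2+2\langle h_i,\psi_N-\psi^*\rangle\le R_k+2\varepsilon\big(a+\sqrt{R_k}+\varepsilon\big).$$

Thus $(a-\varepsilon)^2\le(\sqrt{R_k}+2\varepsilon)^2$, and so $a\le\sqrt{R_k}+3\varepsilon$. By the Cauchy–Schwarz inequality,

$$\|\phi_i-g\|\le\|\psi_N-g\|+\|\psi_N-\phi_i\|\le a\sqrt{1+\tfrac1{r-1}} .$$

This proves the first claim.

Let $\rho$ denote the bound just proved, and suppose $t=\|\hat g-g\|>\rho$. Move $\hat g$ toward $g$ at unit speed. Its distance to each $\phi_i$ within $\rho$ of $g$ decreases at rate at least $\sqrt{1-\rho^2/t^2}$. Every other distance increases at rate at most one. Optimality of $\hat g$ therefore gives $(1-\alpha)\sqrt{1-\rho^2/t^2}\le\alpha$. Equivalently, $t\le\rho(1-\alpha)/\sqrt{1-2\alpha}$. □

We shall use the following standard bound (Vershynin, 2018, Theorem 4.6.1). Consider a space of centered random variables of dimension at most $p$, whose sub-Gaussian norms are at most $\kappa$ times their $L^2$ norms. If $n\ge p+s$, then with probability at least $1-2e^{-s}$, all $u,v$ in this space satisfy

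$$|\langle u,v\rangle_n-\langle u,v\rangle|\le\eta\|u\|\|v\|,\qquad\eta=C(\kappa)\sqrt{(p+s)/n}. \tag{6}$$

*Proof of Corollary 1.* Apply (6) to the span of $h_1,\dots,h_m$, with $\eta\le1/2$. Since the weights sum to one, this span contains $\psi-g$ for every rule $\psi$.

Suppose expert $i$ has neighborhood $N$. A difference $v$ of two rules in $\mathcal F_N$ is orthogonal to $h_i$. Hence $\langle h_i,v\rangle_n\le\eta\sigma\|v\|\le2\eta\sigma\|v\|_n$, and the expert is $2\eta\sigma$-valid in the sample. The empirical benchmark is at most $(1+\eta)R_k$. Theorem 1 now gives

$$\sqrt{1-\eta}\,\|\hat g-g\|\le\|\hat g-g\|_n\le\Gamma\big(\sqrt{(1+\eta)R_k}+6\eta\sigma\big).$$

The claim follows because $R_k\le\sigma^2$. □

*Proof of Corollary 2.* Partition $\mathbb R$ into the dyadic intervals of length $2^{-t}$ in $[-t,t)$ and two half-lines. Use the rules that are constant on products of these cells. Let the integer $t$ tend to infinity so slowly that the number $p$ of cells in $\mathbb R^m$ is $o(n)$.

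For an expert $i$ with neighborhood $N$, let $\varepsilon_i$ be the empirical norm of the empirical projection of $h_i$ on $\mathcal F_N$. The expert is $\varepsilon_i$-valid. Given the sampled values of $f_{-N}$, the values of $h_i$ are independent and centered. Thus $\mathbb E\varepsilon_i^2\le\sigma^2p/n$, and $\mathbb E\max_i\varepsilon_i^2\to0$.

For each $B$, fix a histogram rule whose risk is within $\eta$ of that of $\mathbb E[g|f_{-B}]$. It belongs to $\mathcal F_B$ for all large $n$, and its empirical risk converges in $L^1$. There are finitely many $B$, so the expected empirical benchmark has limit superior at most $R_k+\eta$. Apply Theorem 1 and let $\eta\to0$. □

### A.2 The Nonparametric Lower Bound

*Proof of Theorem 2.* Let $r=\lfloor(k-1)/d\rfloor$ and $\bar r=\max(r,1)$. The upper bound follows from Theorem 1, since $R_{rd+1}\le R_k$. For the lower bound, we construct one vector of predictions that is compatible with $M$ independent standard normal targets $e_1,\dots,e_M$.

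**Neighborhoods.** Index the experts by $[d+1]^M$, with $M$ large enough that $m>k$. Let $N_j(i)$ be the axis-parallel line through $i$ in direction $j$.

Any $t\ge1$ lines in distinct directions cover at least $td+1$ points. Indeed, their point–line incidence graph is a forest, since a cycle would change some coordinate exactly once. Hence, if $|B|\le k$, the set $J(B)$ of directions in which $B$ contains a line has size at most $r$.

**Predictions.** Take $\sigma^2>mM$. Let $\zeta'\sim N(0,\sigma^2I-(M-1)\mathbf 1\mathbf 1^T)$ be independent of the targets, and put $\zeta_i=\zeta_i'+\sum_je_j$. Then $\langle\zeta_i,e_j\rangle=1$, and $\langle\zeta_i,\zeta_l\rangle=1$ for $l\ne i$. For $|B|\le k$, define

$$Z_B=\operatorname{span}\{\zeta_i-e_j:\ N_j(i)\subseteq B\},\qquad T_B=(e_j-P_{Z_B}e_j)_{j\le M},$$

where $P$ denotes orthogonal projection in $L^2$.

Encode each $T_B$ in $[0,1)$ by a Borel injection. Split the code into uniformly random shares that sum to it modulo one, with one share for each expert outside $B$. Use fresh randomness for each $B$. Any proper subset of these shares is independent of the Gaussian variables and of the shares for other sets.

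Expert $i$ packs its shares into $\omega_i\in[0,1)$ by another Borel injection, and reports

$$f_i=\omega_i+\lfloor\zeta_i-\omega_i+U_i\rfloor,$$

where $U_i$ is an independent uniform variable on $[0,1)$. Then $f_i$ reveals $\omega_i$, and its average over $U_i$ equals $\zeta_i$.

**Every target is admissible.** Fix $i$ and $j$, and let $N=N_j(i)$. The experts outside $N$ hold all shares of $T_B$ only when $B\supseteq N$. So $f_{-N}$ is generated from $(\zeta_l)_{l\ne i}$, from $(T_B)_{B\supseteq N}$, and from independent randomness.

The variable $\zeta_i-e_j$ is orthogonal to all these Gaussian variables and to $e_j$, and is therefore independent of them. It follows that $\mathbb E[f_i-e_j\,|\,e_j,f_{-N}]=0$. Thus all degrees are at most $d$ when $g=e_j$.

**The benchmark.** The experts outside $B$ determine $T_B$. For $g=e_j$, this gives $R_k\le\max_B\|P_{Z_B}e_j\|^2$. A unit vector of $Z_B$ has the form $z=\sum_i a_i\zeta_i-\sum_l b_le_l$, where $b$ is supported on $J(B)$ and $\sum_i a_i=\sum_l b_l=:\beta$. With $|\cdot|$ the Euclidean norm,

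$$1=\|z\|^2\ge(\sigma^2-mM)|a|^2+|\beta\mathbf 1-b|^2 .$$

As $\sigma\to\infty$, we get $\beta\to0$ and $|b|\le1+o(1)$, uniformly in $z$. A unit vector with zero sum and at most $\bar r$ nonzero entries has all squared entries at most $1-1/\bar r$. Since $\langle z,e_j\rangle=\beta-b_j$, we conclude that $R_k\le1-1/\bar r+o(1)$ for every target.

**The learner.** Let $\bar e$ be the average of the targets. Every $\hat g$ satisfies

$$\frac1M\sum_j\|\hat g-e_j\|^2\ge\frac1M\sum_j\|\bar e-e_j\|^2=1-\frac1M .$$

So any admissible constant satisfies $c(1-1/\bar r)\ge1-1/M$. Let $M\to\infty$. □

### A.3 The Gaussian Lower Bound

We need two auxiliary lemmas. The first shows that a small perturbation of a singular covariance can change the optimal rule while remaining almost invisible.

Arrange the experts in disjoint cycles of even length at least four, and put $\nu=4/m$. Suppose we are given:

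- an $m\times D$ matrix $A$ of rank $D$, in which consecutive rows along each cycle are negatives of each other;
- a matrix $S_0\succeq0$ whose kernel is the column space of $A$, and such that $S_0v=4v$ whenever $v$ is constant on each cycle;
- an $m\times D$ matrix $G$ whose columns are constant on each cycle and sum to zero;
- a matrix $\Sigma\succ0$, and a finite set $\mathcal T\subset\mathbb R^D$ with $t^T\Sigma^{-1}t<\nu$ for all $t\in\mathcal T$;
- symmetric matrices $Q$ and $E_t$, for $t\in\mathcal T$, such that

$$E_tA=G+\mathbf 1t^T,\qquad A^TQA=\Sigma+G^TG/4. \tag{7}$$

In *instance $t$*, the errors $h$ are centered Gaussian with covariance $S=S_0+\delta E_t+\delta^2Q$, and $g=\gamma-\bar h$. Here $\bar h$ is the average error and $\gamma$ is an independent standard normal variable. Let the columns of $U$ be a basis of the orthogonal complement of $\mathbf 1$ and the columns of $A$. Set

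$$Z=A/\delta-G/4,\qquad u=U^Th,\qquad z=Z^Th .$$

**Lemma 2.** *For small $\delta>0$ we have $S\succ0$, and the predictions are equivalent to $(\gamma,u,z)$ under a linear bijection that does not depend on $t$. As $\delta\to0$:*

*(i) The covariance of $(u,z,\bar h)$ converges to*

$$U^TS_0U\ \oplus\ \begin{pmatrix}\Sigma&t\\t^T&\nu\end{pmatrix},$$

*and $R_0\to\nu-t^T\Sigma^{-1}t$.*

*(ii) Let $J\subseteq\mathcal T$ be nonempty, with mean $\bar t$. Uniformly over all measurable rules, the excess risk over $R_0$, averaged over $t\in J$, is at least*

$$\frac1{|J|}\sum_{t\in J}(t-\bar t)^T\Sigma^{-1}(t-\bar t)-o(1).$$

*Proof.* The columns of $G$ are orthogonal to $\mathbf 1$ and to those of $A$. Hence the columns of $U$ and $Z$ form a basis of $\mathbf 1^\perp$. Since $\bar f=\gamma$, this gives the bijection.

From $S_0A=0$, $S_0G=4G$ and (7),

$$SZ=\mathbf 1t^T+\delta(QA-E_tG/4)+O(\delta^2).$$

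Thus $U^TSZ\to0$ and $\mathbf 1^TSZ/m\to t^T$. Since $Z^T\mathbf 1=0$ and $A^TE_tG=G^TG$, we also get $Z^TSZ\to\Sigma$. The remaining blocks follow from $S_0\mathbf 1=4\cdot\mathbf 1$. The limit is positive definite, and so is $S$ for small $\delta$.

The conditional mean $g_t^*=\mathbb E[g|f]=\gamma-\mathbb E[\bar h|u,z]$ is a linear rule whose weights sum to one. Its risk is therefore $R_0$, which proves (i). The excess risk of any rule is its squared distance from $g_t^*$.

Let $p_t$ be the density of $(\gamma,u,z)$, and let $\bar g^*$ be the mean of $g_t^*$ over $J$. The average excess risk of any rule is at least

$$\int\Big(\min_{t\in J}p_t\Big)\frac1{|J|}\sum_{t\in J}(g_t^*-\bar g^*)^2 .$$

By (i), the $p_t$ converge pointwise to a common density, and $g_t^*\to\gamma-t^Tz$. Fatou's lemma gives (ii). □

The second lemma supplies the rows of $A$. Its first two properties make $S$ sparse, and the third controls the effect of deletions.

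**Lemma 3.** *Let $L\ge4$ be even, $M\ge2$ and $k\ge1$. For some $D$, there are a finite family $(v_\tau)$ in $\mathbb R^D$, a vector $o$, and linearly independent vectors $t_1,\dots,t_M$ with the following properties.*

*(i) The family contains the standard basis. Its linear relations are generated by relations with at most three terms.*

*(ii) It has a subfamily $(v_x)_{x\in[L]^M}$, called the main vectors, whose sum along each line in direction $j$ is $\pm(t_j+o)$.*

*(iii) If $\sum_j\mu_jt_j$ lies in the span of at most $k$ members, then $\sum_j\mu_j=0$, and at most $k/(L-2)$ of the $\mu_j$ are nonzero.*

The proof uses the following form of Corollary 10 of Lovitz and Petrov (2023). Suppose $q$ nonzero product tensors with $M\ge2$ factors sum to zero, and no proper nonempty subfamily does. If their $j$-th factors span a space of dimension $d_j$, then

$$q\ge2+\sum_j(d_j-1). \tag{8}$$

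*Proof.* **A base family.** Let $a_1,\dots,a_L$ span $\mathbb R^{L-1}$ and sum to zero. For $x\in[L]^M$, put $\chi_j(x)=\prod_{l\ne j}(-1)^{x_l}$ and

$$\hat v_x=\big(a_{x_1}\otimes\dots\otimes a_{x_M},\ (\chi_j(x))_{j\le M}\big).$$

Since $L$ is even, the sum along a line in direction $j$ is $\pm\hat s_j$. Here $\hat s_j=(0,L\mathbf e_j)$, and $\mathbf e_j$ is the $j$-th unit vector.

We claim that if $\sum_xy_x\hat v_x=\sum_j\mu_j\hat s_j$, with at most $k$ nonzero $y_x$, then at most $k/(L-2)$ of the $\mu_j$ are nonzero. The tensor components sum to zero. Partition the support of $y$ into minimal sets on which they do so. Say that a part $P$ *contributes to $j$* if $\sum_{x\in P}y_x\chi_j(x)\ne0$.

Suppose some symbol is absent from coordinate $j$ in $P$. Any $L-1$ of the $a_p$ are linearly independent, so some linear functional equals one on all those that occur. In every other factor, use the functional $a_p\mapsto(-1)^p$. Applying the product functional to the zero sum shows that $P$ does not contribute to $j$.

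Hence $d_j=L-1$ whenever $P$ contributes to $j$. By (8), $P$ contributes to at most $|P|/(L-2)$ indices. Summing over the parts proves the claim.

**Short relations.** Let $V_0$ be the span of the $\hat v_x$. We work in $V_0^{k+1}\times\mathbb R^{k+1}$, and call the copies of $V_0$ layers. The family consists of:

1. a basis of each layer, and the standard basis of the last factor;
2. within each layer, the partial sums that arise when each $\hat v_x$ is built from that basis, one term at a time;
3. for each $x$, the partial sums that arise when the $k+1$ copies of $\hat v_x$ are added, one at a time.

The last of these sums is the main vector $v_x=(\hat v_x,\dots,\hat v_x,0)$. Use the vectors in item 1 as coordinates. Every other member is a combination of at most two earlier ones, which gives (i). Put $o=(0,\dots,0,\mathbf 1)$ and $t_j=(\hat s_j,\dots,\hat s_j,-\mathbf 1)$. Then (ii) holds, and the $t_j$ are linearly independent.

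For (iii), note that the chosen members omit a basis vector of the last factor. That coordinate gives $\sum_j\mu_j=0$. Also, some layer contains none of the chosen members from items 1 and 2. Projection on this layer sends each chosen member to zero or to some $\hat v_x$, and it sends $t_j$ to $\hat s_j$. The claim now applies. □

*Proof of Theorem 3.* Let $L$ be the largest even integer with $L\le d-7$, so that $L-2\ge d-10$. Put $\bar r=\max(1,\lfloor k/(d-10)\rfloor)$. Choose a large multiple $M$ of four and a small $\eta>0$ such that

$$(1-2\eta)(1-4/M)>c\,\big(1-(1-2\eta)/\bar r\big). \tag{9}$$

Take the vectors of Lemma 3.

**Step 1: An inner product.** Let $T$ be the span of the $t_j$, and fix a complement of $T$. Choose an inner product on $\mathbb R^D$ in which the $t_j$ are orthogonal with squared length $1-\eta$. Make the complement orthogonal to $T$, and multiply its lengths by a large factor.

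For any subspace $W$, the distance from $t_j$ to $W$ tends to its distance to $W\cap T$ as this factor grows. Indeed, the nearest points stay bounded, and their components outside $T$ tend to zero.

Suppose $W$ is spanned by at most $k$ members. Apply Lemma 3(iii) to a generic element of $W\cap T$. It shows that all elements of $W\cap T$ are zero-sum combinations of one set of at most $\bar r$ of the $t_j$. There are finitely many such $W$. So we may fix the inner product, with matrix $\Sigma_1^{-1}$, such that

$$\operatorname{dist}(t_j,W)^2\ge(1-2\eta)/\bar r\qquad\text{for all such }W\text{ and all }j. \tag{10}$$

**Step 2: The matrices.** Let $K$ be a large even integer. Give each member $\tau$ a cycle of $m_\tau$ experts. Take $m_\tau=K$ for members that are not main, and $K$ times the size of the family for main ones. The row of $A$ for position $p$ of cycle $\tau$ is $(-1)^pv_\tau^T$.

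*The matrix $S_0$.* Let $S_0$ be the sum of $ww^T$ over two kinds of vectors $w$. For each edge $\{i,l\}$ of a cycle, take $w=\mathbf e_i+\mathbf e_l$. For each generating relation $\sum_\tau\lambda_\tau v_\tau=0$, scaled so that $|\lambda_\tau|\le1$, take

$$w=\sum_\tau\lambda_\tau(\mathbf e_{\tau,p}-\mathbf e_{\tau,p+1}),$$

using a different even $p$ for each relation.

A kernel vector of $S_0$ alternates on each cycle, and its amplitudes satisfy all the relations. So the kernel is the column space of $A$. Vectors that are constant on cycles are orthogonal to every $w$ of the second kind, and have eigenvalue four. The diagonal of $S_0$ is at most three.

*The matrices $E_{t_j}$.* Fix $j$. For each line in direction $j$ and each position $p$, the $L$ main experts $(x,p)$ with $x$ on that line form a block. Its rows in $A$ sum to $\pm(t_j+o)^T$. Split the other experts into consecutive pairs along their cycles, and assign each pair to a different block. There are enough blocks by the choice of lengths.

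Define a symmetric matrix $E_j'$ by placing the sign of each block on all entries within the block, and on all entries between the block and its pair. The two rows of a pair cancel, so $E_j'A=\mathbf 1(t_j+o)^T$.

Write $o=\sum_\tau\beta_\tau v_\tau$. Let $E^0$ be diagonal, with entry $-(-1)^p\beta_\tau m/m_\tau$ at $(\tau,p)$. The rows of $E^0A$ are constant on cycles and average to $-o^T$. Set

$$G=E^0A+\mathbf 1o^T,\qquad E_{t_j}=E_j'+E^0 .$$

Then the first identity in (7) holds. The entries of $G$ are bounded independently of $K$.

*The matrix $Q$.* Put $\Sigma=\Sigma_1/\nu$, so that $t_j^T\Sigma^{-1}t_j=(1-\eta)\nu$. For each entry $(a,b)$ of $\Sigma+G^TG/4$ with $a\le b$, choose experts whose rows in $A$ are $\mathbf e_a^T$ and $\mathbf e_b^T$. Use a single expert if $a=b$. Place that entry symmetrically at the corresponding position of $Q$. For large $K$, the experts can be chosen distinct for different entries, and not involved in any relation. This gives the second identity in (7).

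Each expert has two neighbors on its cycle, at most four more from a relation or from $Q$, and at most $L+1$ from $E_j'$. Its degree is thus at most $L+7\le d$. Also, $S_{ii}\le4$ for small $\delta$.

**Step 3: The benchmark.** Fix $j$ and a set $B$ with $|B|\le k$. Let $W$ be the span of the rows of $A$ indexed by $B$. Put $\theta=\Sigma_1^{-1}(t_j-P_Wt_j)$, where the projection uses the inner product of Step 1. Then $A\theta$ vanishes on $B$, and

$$\theta^Tt_j=\theta^T\Sigma_1\theta=\operatorname{dist}(t_j,W)^2 .$$

The weights $w=\mathbf 1/m-\nu Z\theta$ sum to one. Their error is $\bar h-\nu\theta^Tz$, whose variance tends to $\nu(1-\operatorname{dist}(t_j,W)^2)$ by Lemma 2.

For $i\in B$, we have $w_i=1/m+\nu(G\theta)_i/4=O(1/m)$, uniformly in $K$ and $\delta$. Transfer these weights to an expert outside $B$. This changes the error by $O(1/m)$ in norm, which is $o(\sqrt\nu)$ as $K\to\infty$. By (10),

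$$\limsup_{\delta\to0}R_k\le\nu\big(1-(1-2\eta)/\bar r+o(1)\big)\qquad\text{as }K\to\infty .$$

By (9), we may fix an arbitrarily large $K$ and a number $\Delta>0$ such that, for every $j$ and all small $\delta$,

$$cR_k+\Delta\le\nu(1-2\eta)(1-4/M). \tag{11}$$

**Step 4: The learner.** For any $M/4$ of the instances, the bound in Lemma 2(ii) tends to $\nu(1-\eta)(1-4/M)$. Hence, for small $\delta$, every rule has risk at least the right side of (11) on more than three quarters of the instances.

Now fix $n$. By Lemma 2(i), the laws of the sample under the $M$ instances converge in total variation to one common law. So, for small $\delta$, there is an instance on which the learner outputs a rule with such risk with probability at least $1/2$. □

### A.4 The Value of Labels

*Proof of Theorem 4(a).* Let $W=\{v^Tf:v^T\mathbf 1=0\}$, a subspace of the span of $h$. Let $W_N$ be the subspace obtained when $v$ vanishes on $N$. Every rule has the form $f_1-u$ with $u\in W$. Its risk is $R_0+\|u-u^*\|^2$, where $u^*=P_Wh_1$.

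Condition on the event (6) for the unlabeled sample and the span of $h$, with $\eta\le1/2$. For $N\in\mathcal N_1$, let $U_N$ be the orthogonal complement of $W_N$ in $W$ under $\langle\cdot,\cdot\rangle_n$. It has dimension at most $d+1$ and is computed without labels. The learner outputs $f_1-\hat u$, where $\hat u$ minimizes the labeled error $\|f_1-Y-u\|_\ell$ over $\bigcup_NU_N$.

For the true neighborhood $N$, the variable $u^*$ is orthogonal to $W_N$ in the population. Its empirical projection $v$ on $W_N$ therefore satisfies

$$\tfrac12\|v\|^2\le\|v\|_n^2=\langle v,u^*\rangle_n\le\eta\sigma\|v\| .$$

So $u_0=u^*-v$ lies in $U_N$, and $\|u_0-u^*\|\le2\eta\sigma$.

On the labeled sample, $f_1-Y=u^*+e$, where $e\sim N(0,R_0+\sigma_Y^2)$ is independent of $W$. Consider the spaces $U_{N'}+\operatorname{span}(u_0,u^*)$, for $N'\in\mathcal N_1$. There are at most $(em/d)^d$ of them, each of dimension at most $d+3$.

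Apply (6), the chi-square tail bound and a union bound. With probability at least $1-3e^{-s}$, on each of these spaces the norms $\|\cdot\|_\ell$ and $\|\cdot\|$ agree within a factor of two, and the empirical projection of $e$ has norm at most $\varepsilon=C\sqrt{(R_0+\sigma_Y^2)q/\ell}$.

Put $a=\|\hat u-u^*\|_\ell$ and $b=\|u_0-u^*\|_\ell$. Optimality of $\hat u$ gives

$$a^2\le b^2+2\langle e,\hat u-u_0\rangle_\ell\le b^2+2\varepsilon(a+b).$$

Thus $a\le b+2\varepsilon$, and $\|\hat u-u^*\|\le8\eta\sigma+4\varepsilon$. Squaring proves (a). □

*Proof of Theorem 4(b).* We apply Lemma 2 with $D=d/2$ cycles of even length $K=m/D$. Let the row of $A$ at $(\tau,p)$ be $(-1)^p\mathbf e_\tau^T$. Let $S_0$ be the sum of $(\mathbf e_i+\mathbf e_l)(\mathbf e_i+\mathbf e_l)^T$ over the edges of the cycles. Take $G=0$, $Q=I/K$ and $\Sigma=I$.

For each even $p$, the $d$ experts at positions $p$ and $p+1$ form a block. Its rows form a matrix $A_p$ with $A_p^T\mathbf 1=0$ and $A_p^TA_p=2I$. Let $E_t$ be block diagonal, with blocks

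$$\tfrac12\big(\mathbf 1t^TA_p^T+A_pt\mathbf 1^T\big).$$

Then (7) holds. Each expert has at most $d-1$ neighbors in its block and one outside it.

Put $\Delta=\frac1{160}\min\{\nu,(\nu+\sigma_Y^2)D/\ell\}$. By the Varshamov–Gilbert bound, there is a set $\mathcal T\subseteq\{\pm\sqrt{\Delta/D}\}^D$ with at least $e^{D/8}$ elements and pairwise Hamming distances at least $D/4$. Distinct elements satisfy $\Delta\le|t-t'|^2\le4\Delta$.

By Lemma 2, for small $\delta$ we have $1/m\le R_0\le4/m$. Moreover, no rule has excess risk below $\Delta/5$ on two different instances. A learner that achieves this excess risk therefore identifies $t$.

In the limit $\delta\to0$, the law of the predictions does not depend on $t$. Given the predictions, $Y$ is normal with mean $\gamma-t^Tz$ and variance $\nu-\Delta+\sigma_Y^2$. The Kullback–Leibler divergence between the full samples under two instances thus tends to

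$$\frac{\ell\,|t-t'|^2}{2(\nu-\Delta+\sigma_Y^2)}\le\frac{4\ell\Delta}{\nu+\sigma_Y^2}\le\frac D{40}.$$

For small $\delta$ it is at most $D/32$. If $D\ge16$, Fano's inequality bounds the worst-case probability of misidentifying $t$ from below by $1-\frac14-\frac{8\log2}D>\frac14$. If $D<16$, Pinsker's inequality bounds the total variation distance between two instances by $1/2$, and this probability is again at least $1/4$.

Finally, $\Delta/5\ge c\min\{R_0,(R_0+\sigma_Y^2)d/\ell\}$, since $R_0\le\nu$. □
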